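# Parametric Idealness Is ∀ℝ-Complete: Limits of Automated Proofs with Application to Rectangle Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fravel and Hildebrand test whether a Mixed-Binary Linear Program (MBLP) is ideal by solving an auxiliary program, which becomes nonconvex when the data are allowed to vary. We show that this nonlinearity is unavoidable in general. Deciding idealness for all parameter values is complete for the universal theory of the reals. This holds already for branch-and-bound nodes of two pairwise-ideal rectangle packing formulations, applied to unit squares whose individual placement windows depend affinely on the parameters. For such nodes, the only counterexample can be irrational, the largest fractionality can be positive but doubly exponentially small, and the question for unbounded integer parameters is undecidable.

The problem drops to coNP when the data multiply only binary variables, the logic constraints are integral, and each of their binary solutions is feasible. If the vertices of the integer slices are also affine in the data, then one interior instance decides it. Finally, a formulation for two rectangles that is ideal on an open set of dimensions needs three data-dependent columns. The multilinear binary formulation of Fravel and Hildebrand attains this bound.

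**Keywords:** Integer Programming, Ideal Formulation, Rectangle Packing, Computer-Aided Proof, Existential Theory of the Reals.

## 1 Introduction

An MBLP is *ideal* if the binary variables are integral at every extreme point of its continuous relaxation. Modelers usually want this property for a whole family of inputs, so checking one instance is not enough. Fravel and Hildebrand [6] automate the task with their *Ideal O'Matic* (IOM), which searches for the most fractional extreme point. For fixed data, IOM is itself an MBLP. For variable data it contains products of data and decision variables. They solve this version in floating point to certify that several rectangle packing formulations are *pairwise-ideal*, that is, ideal for two objects.

It is natural to ask how far this method can be improved. Can the parametric search be made linear? Can it be restricted to rational data? Does a very small optimal value imply a zero one? We show that in general all three answers are negative, even for the formulations studied in [6], once many objects, placement windows and branching decisions are allowed. We then identify a condition, satisfied in the two-object setting of [6], under which all three answers are positive.

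### 1.1 Literature

Huchette, Dey and Vielma [8] studied pairwise idealness for floor layout and posed a conjecture that is addressed in [6]. Our references to [6] concern its 2024 version.

For fixed data, Papadimitriou and Yannakakis [11] showed that recognizing integer polyhedra is coNP-complete. This is the strongest earlier lower bound we know for the parametric problem. Van der Hulst and Walter [14] study the recognition of implied integrality, also for fixed data. Boveroux et al. [4] study the complexity of linear programs whose matrix depends on a scalar parameter.

Our reduction starts from the problem ETR-INV of Abrahamsen, Adamaszek and Miltzow [1]. It uses the familiar cycle criterion for inequalities in two variables (see Shostak [13]) and the standard device of repeated squaring. What is new is that arbitrary systems of such quadratic conditions arise inside a standard packing formulation.

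Jeroslow [9], Balas [2] and Blair [3] gave conditions under which polyhedra with a common matrix can be combined by averaging their right-hand sides. Vielma [15] treats this question through support functions. Section 4 builds on these ideas, and geometrically it is related to type cones [10] and secondary fans [7].

### 1.2 Disjunctive Model with Windows

We use the notation of [6]. Object $i$ has dimensions $w_{is}$ and center $c_{is}$ in the directions $s\in\{x,y\}$. Object $k$ *precedes* object $l$ in direction $s$, written $k\prec_s l$, if $c_{ks}+P_{kls}\le c_{ls}$. With
$$\mathcal F_{ij}=\{(i,j,x),(j,i,x),(i,j,y),(j,i,y)\},$$
a packing is a solution of
$$
\mathrm{LB}_{is}\le c_{is}\le \mathrm{UB}_{is}\quad\forall\, i,s,
\qquad\qquad
\bigvee_{(k,l,s)\in\mathcal F_{ij}} (k\prec_s l)\quad\forall\, i<j .
$$

For objects with clearances $\sigma^\pm_{is}\ge0$ in a $W_x\times W_y$ region, the data are
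$$
\mathrm{LB}_{is}=\tfrac12w_{is}+\sigma^-_{is},\qquad
\mathrm{UB}_{is}=W_s-\tfrac12w_{is}-\sigma^+_{is},\qquad
P_{kls}=\tfrac12(w_{ks}+w_{ls})+\max\{\sigma^+_{ks},\sigma^-_{ls}\}. \tag{1}
$$
The parametric computations in [6] take $\mathrm{LB}$, $\mathrm{UB}$ and $P$ themselves as the data. We do the same, and we do not require (1) unless we say so. We call $[\mathrm{LB}_{is},\mathrm{UB}_{is}]$ a *window*. An object whose windows have length zero is fixed in place.

### 1.3 Parametric Idealness

A *family* consists of a rational polyhedron $\Theta\subseteq\mathbb R^d$ and relaxations
$$
Q(\theta)=\Big\{(\mathbf x,\mathbf y)\in\mathbb R^m\times\mathbb R^n:\ A(\theta)\begin{bmatrix}\mathbf x\\ \mathbf y\end{bmatrix}\ge \mathbf b(\theta)\Big\},\qquad \theta\in\Theta .
$$
The entries of $A$ and $\mathbf b$ are rational affine functions of $\theta$. The variables $\mathbf y$ are the binary ones, and the system includes $\mathbf 0\le\mathbf y\le\mathbf 1$. All relaxations in this paper are assumed bounded. Hence $Q(\theta)$ is ideal exactly when it is the convex hull of its mixed-binary points.

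**Parametric Idealness Problem (PI)**
**Input:** A family $Q(\theta)$, $\theta\in\Theta$.
**Output:** Whether $Q(\theta)$ is ideal for every $\theta\in\Theta$.

The quantity that the parametric IOM is designed to compute is
$$
\Phi^*=\sup\Big\{\sum_{i=1}^n\big(1-|2y_i-1|\big):\ \theta\in\Theta,\ (\mathbf x,\mathbf y)\text{ an extreme point of }Q(\theta)\Big\}.
$$

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. The class $\forall\mathbb R$ consists of the complementary problems.

### 1.4 Contributions

- **Lower bounds for automation (Theorem 1).** PI is $\forall\mathbb R$-complete, even for branch-and-bound nodes of the Standard Unary and Simple Binary Multilinear formulations for unit squares with windows. The same construction gives an irrational counterexample, a doubly exponentially small $\Phi^*$, and undecidability over unbounded integer parameters.
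- **A lower bound for formulations (Theorem 2).** Pairwise idealness on an open set of dimensions needs three data-dependent columns. So the auxiliary variable that [6] adds to the two-binary formulation is necessary, unless the data are allowed to multiply the positions.
- **A linear regime (Theorems 3 and 4).** Suppose that the data multiply only binary variables, the logic constraints are integral, and all their binary solutions are feasible. Then non-idealness is a Boolean combination of linear conditions on $\theta$, and PI is coNP-complete. If the integer slices also have affine vertices, one interior instance suffices.

### 1.5 Outline

Section 2 recalls the formulations, states both lower bounds and proves the second. Section 3 gives the packing construction and proves the first. Section 4 treats the linear regime and applies it to two objects. Section 5 concludes.

## 2 MBLP Embeddings and Lower Bounds

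### 2.1 Unary Embeddings

**The Standard Unary Formulation (SU).** For each pair $i<j$ and each $(k,l,s)\in\mathcal F_{ij}$, introduce a binary variable $\delta_{kls}$ and impose
$$
\begin{aligned}
c_{ls}&\ge \mathrm{LB}_{ls}+(\mathrm{LB}_{ks}+P_{kls}-\mathrm{LB}_{ls})\,\delta_{kls}, &&\text{(SU.a)}\\
c_{ks}&\le \mathrm{UB}_{ks}+(\mathrm{UB}_{ls}-P_{kls}-\mathrm{UB}_{ks})\,\delta_{kls}, &&\text{(SU.b)}\\
c_{ks}-c_{ls}&\le \mathrm{UB}_{ks}-\mathrm{LB}_{ls}+(\mathrm{LB}_{ls}-P_{kls}-\mathrm{UB}_{ks})\,\delta_{kls}, &&\text{(SU.c)}\\
\delta_{ijx}&+\delta_{jix}+\delta_{ijy}+\delta_{jiy}=1,\qquad \delta_{kls}\ge0, &&\text{(SU.d)}\\
\mathrm{LB}_{ks}&\le c_{ks}\le \mathrm{UB}_{ks}. &&\text{(SU.e)}
\end{aligned}
$$
The static bounds (SU.e) are redundant under (1). We keep them so that the formulation is valid for arbitrary windows.

**The Refined Unary Formulation (RU).** Replace (SU.c) by
$$
c_{ks}-c_{ls}\le P_{lks}-(P_{lks}+P_{kls})\delta_{kls}+(\mathrm{UB}_{ks}-P_{lks}-\mathrm{LB}_{ls})\delta_{lks}.
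$$
Also replace the equation in (SU.d) by $\sum_{\mathcal F_{ij}}\delta_{kls}\ge1$ and $\delta_{ijs}+\delta_{jis}\le1$ for both $s$. We use RU only in Section 4.

A *node* of a formulation is obtained by fixing some binary variables, as in branch-and-bound. A *square family* is a family with the following properties:

- it is a node of SU for unit squares without clearances, so every $P_{kls}$ equals 1;
- only the windows depend on $\theta$;
- for every $\theta\in\Theta$, the node contains a packing, and the constraints of each single pair, with its fixings, are ideal.

**Theorem 1.**

*(a) PI is $\forall\mathbb R$-complete. It is $\forall\mathbb R$-hard already for square families with $\Theta=[\frac12,2]^d$.*

*(b) There is a square family with 24 objects and $\Theta=[1,2]$ that is ideal for every $\theta$ except $\theta=\sqrt2$.*

*(c) For each $k\ge1$ there is a square family with $N=16k+9$ objects, $\Theta=[0,\frac12]^k$ and encoding length polynomial in $k$, such that*
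$$0<\Phi^*\le N\cdot 2^{\,8-2^k}.$$
*It has exactly one non-ideal parameter vector, and one coordinate of that vector is $2^{-2^k}$.*

*(d) There is a constant $N$ for which the following is undecidable: given a square family with $N$ objects, integer coefficients and $\Theta=[1,\infty)^d$, is it ideal at every integer point of $\Theta$?*

We prove Theorem 1 in Section 3. By (a), no rational mixed-integer linear program constructible in polynomial time can replace the parametric IOM unless $\mathrm{NP}=\exists\mathbb R$. Part (b) gives an unconditional obstruction. A feasible rational mixed-integer linear program has a rational solution, so no such program, of any size, projects onto the set of non-ideal parameters.

For $k=6$, part (c) gives a non-ideal family with 105 squares and $\Phi^*<10^{-14}$. For comparison, values up to $6.89\cdot10^{-5}$ are read as zero in [6]. This does not contradict the two-object theorems of that paper, but it shows that the acceptance rule is not sound in general.

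### 2.2 Binary Embeddings

**The Simple Binary Multilinear Formulation (SB-M).** This formulation from [6] has two binary variables $\delta_{ij},\delta_{ji}$ and one continuous variable $\Delta_{ij}$ per pair. Again keeping the static bounds, it arises from SU by the substitution
$$
\delta_{ijx}=1-\delta_{ij}-\delta_{ji}+\Delta_{ij},\qquad
\delta_{ijy}=\delta_{ij}-\Delta_{ij},\qquad
\delta_{jix}=\Delta_{ij},\qquad
\delta_{jiy}=\delta_{ji}-\Delta_{ij}. \tag{2}
$$
Nonnegativity of these four expressions is the McCormick description of $\Delta_{ij}=\delta_{ij}\delta_{ji}$. Thus (2) is an affine bijection between the two relaxations that matches their mixed-binary points. In particular, it preserves idealness.

**Remark 1.** Theorem 1 also holds for nodes of SB-M. In our nodes, each pair retains either one term, or one $x$-term and one $y$-term. By (2), the first choice fixes both binary variables of the pair, and the second fixes one of them. The remaining binary variable equals one of the two remaining unary indicators, so $\Phi^*$ is halved.

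Three columns of the two-object SB-M matrix depend on the data: those of $\delta_{ij}$, $\delta_{ji}$ and $\Delta_{ij}$. The Simple Binary Linear formulation has only two such columns, and [6] shows that it is not pairwise-ideal. The next theorem shows that it cannot be repaired by changing these two columns or by adding rows and variables, as long as all other columns stay free of data.

Fix a region. Let $\Omega$ be a nonempty open set of positive vectors $\mathbf w=(w_{1x},w_{2x},w_{1y},w_{2y})$ with $w_{1s}+w_{2s}<W_s$ for both $s$. Let $D(\mathbf w)\subseteq\mathbb R^4$ be the set of packings of the two rectangles, with data (1) and no clearances.

**Theorem 2.** *Consider an MBLP formulation of $D(\mathbf w)$, $\mathbf w\in\Omega$, with any fixed numbers of rows, binary variables and continuous variables. Suppose that only its right-hand side and at most two of its columns depend on $\mathbf w$, in an arbitrary way. Then it is non-ideal for almost every $\mathbf w\in\Omega$.*

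*Proof.* If $k\prec_s l$, then $c_{ls}\ge \mathrm{LB}_{ls}+w_{ks}$. Hence
$$
\sum_{(k,l,s)\in\mathcal F_{12}}\frac{c_{ls}-\mathrm{LB}_{ls}}{w_{ks}}\ \ge\ 1 \tag{3}
$$
is valid for $D(\mathbf w)$. It is tight at the four affinely independent packings $\mathrm{LB}+w_{ks}\mathbf e_{ls}$. Increasing $c_{ls}$ slightly in one of them gives a packing at which (3) is strict. So $\operatorname{conv}D(\mathbf w)$ is full-dimensional and (3) defines a facet.

If the column of a position variable depends on $\mathbf w$, give that column to a new variable and equate the two variables. We may therefore assume that the position columns are constant. Now project out all other variables that have constant columns. The multipliers in this projection do not depend on $\mathbf w$, so the result has the form
$$
A'\mathbf c+B'(\mathbf w)\,\mathbf z\ge \mathbf b'(\mathbf w),
$$
where $A'$ is constant and $\mathbf z$ has at most two entries.

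The projection onto $\mathbf c$ is described by the inequalities $\mathbf u^\top A'\mathbf c\ge\mathbf u^\top\mathbf b'(\mathbf w)$, where $\mathbf u$ ranges over the extreme rays of $\{\mathbf u\ge\mathbf 0:\mathbf u^\top B'(\mathbf w)=\mathbf 0\}$. Each such ray has at most three nonzero entries.

If the formulation is ideal at $\mathbf w$, this projection is $\operatorname{conv}D(\mathbf w)$. The normal of (3) then lies in the span of at most three rows of $A'$. These spans form a fixed finite collection of proper subspaces of $\mathbb R^4$. Since the entries of the normal are the reciprocals of the entries of $\mathbf w$, this happens only on a set of measure zero. ∎

## 3 Encoding Quadratic Inequalities in a Packing

All four parts of Theorem 1 follow from one construction.

**Proposition 1.** *Let $\alpha_t,\beta_t,\gamma_t,\eta_t$, for $t=1,\dots,r$, be rational affine functions of $\theta$ that are positive on $\Theta$. Let*
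$$
Z=\{\theta\in\Theta:\ \alpha_t\beta_t\ge\gamma_t\eta_t\ \text{ for } t=1,\dots,r\}.
$$
*One can construct in polynomial time a square family with $8(r+1)$ objects that is non-ideal exactly on $Z$. If the given functions have integer coefficients, so does the family.*

The node we build contains a single packing. In its relaxation, a square can move slightly into a fixed obstacle, provided that it also moves sideways by a proportional amount. That sideways motion pushes the next square. We arrange the squares in cycles, so that motion is possible exactly when no cycle amplifies it.

### 3.1 The Construction

Add the trivially true inequality with index $t=0$ given by $\alpha_0=\gamma_0=2$ and $\beta_0=\eta_0=1$.

**The graph.** Take a vertex $o$ and, for each $t=0,\dots,r$, a directed cycle
$$o\to t_1\to t_2\to t_3\to o$$
on three new vertices. Give its four arcs, in order, the labels
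$$
(\rho_e,g_e)\ =\ (\alpha_t,\gamma_t),\quad(\beta_t,\eta_t),\quad(1,1),\quad(1,1).
$$
Let $e^*$ be the first arc of cycle $0$. We say that arc $f$ *follows* arc $e$ if the head of $e$ is the tail of $f$. No two arcs follow each other in both orders.

Assign directions $s(o)=s(t_2)=x$ and $s(t_1)=s(t_3)=y$. Put $\Lambda=\sum_e(\rho_e+g_e)$. This is an affine function that dominates every label on $\Theta$. Number the vertices $1,2,\dots$, and let $\xi_v$ be $\Lambda+3$ times the number of $v$.

The *site* of an arc $(u,v)$ is the point of the plane with coordinate $\xi_u$ in direction $s(u)$ and $\xi_v$ in direction $s(v)$. Distinct arcs have distinct sites.

**The squares.** For each arc $e=(u,v)$ take a *slider* $S_e$ and a fixed *post* $T_e$, with the following windows.

| | direction $s(u)$ | direction $s(v)$ |
|---|---|---|
| $S_e$ | $[\xi_u+1,\ \xi_u+1+\rho_e]$ | $[\xi_v,\ \xi_v+\Lambda]$ |
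| $T_e$ | $\{\xi_u+2\}$ | $\{\xi_v+g_e-1\}$ |

**The node.** For each pair we retain the terms listed below and fix all other indicators to zero.

1. For $\{S_e,T_e\}$ with $e=(u,v)$, retain $S_e\prec_{s(u)}T_e$ and $T_e\prec_{s(v)}S_e$. Call their indicators $1-z_e$ and $z_e$, respectively.
2. For $\{S_e,S_f\}$, where $f$ follows $e$ at the vertex $v$, retain $S_e\prec_{s(v)}S_f$.
3. For every other pair, retain one term that holds throughout the two windows for every $\theta\in\Theta$.

The term in item 3 exists. The two objects belong to different arcs, so their sites differ by at least $\Lambda+3$ in some direction, with a sign that does not depend on $\theta$. Each center coordinate differs from the corresponding site coordinate by a number in $[-1,\Lambda+1]$. The centers are therefore at least 1 apart in that direction, in a fixed order.

### 3.2 The Continuous Relaxation

For $e=(u,v)$, write the position of $S_e$ as $\xi_u+1+p_e$ in direction $s(u)$ and $\xi_v+q_e$ in direction $s(v)$.

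**Lemma 1.** *The relaxation of the node is described by*
$$
0\le p_e\le\rho_ez_e,\qquad g_ez_e\le q_e\le\Lambda,\qquad 0\le z_e\le1\qquad\text{for every arc } e, \tag{4}
$$
$$
q_e\le p_f\qquad\text{whenever } f \text{ follows } e. \tag{5}
$$
*The constraints of each single pair are ideal.*

*Proof.* If $\delta_{kls}=0$, then (SU.a)–(SU.c) follow from the static bounds. If $\delta_{kls}=1$, then (SU.c) says $k\prec_s l$, and (SU.a) and (SU.b) follow from this and the static bounds. So pairs of type 3 add nothing to the static bounds. A pair of type 2 adds $\xi_v+q_e+1\le\xi_v+1+p_f$, which is (5).

For a pair of type 1, substituting the windows gives the following constraints.

| term | (SU.a) | (SU.b) | (SU.c) |
|---|---|---|---|
| $S_e\prec_{s(u)}T_e$ | $0\ge0$ | $p_e\le\rho_ez_e$ | $p_e\le\rho_ez_e$ |
| $T_e\prec_{s(v)}S_e$ | $q_e\ge g_ez_e$ | $0\le(\Lambda-g_e)z_e$ | $q_e\ge g_ez_e$ |

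Since $g_e\le\Lambda$, these constraints together with (SU.d) and (SU.e) are equivalent to (4).

Pairs of types 2 and 3 have no free indicator, so they are ideal. For a pair of type 1, the set of $(p_e,q_e)$ allowed by (4) at a given $z_e$ is
$$
(1-z_e)\big(\{0\}\times[0,\Lambda]\big)+z_e\big([0,\rho_e]\times[g_e,\Lambda]\big).
$$
So this pair's relaxation is the convex hull of its slices at $z_e=0$ and $z_e=1$. ∎

Define the cone
$$
K(\theta)=\{\mathbf z\ge\mathbf 0:\ g_ez_e\le\rho_fz_f\ \text{ whenever } f\text{ follows }e\}.
$$

**Lemma 2.** *Let $\theta\in\Theta$. Every nonzero vector in $K(\theta)$ is strictly positive, and $K(\theta)\neq\{\mathbf 0\}$ if and only if $\theta\in Z$.*

*Proof.* If $z_e>0$ and $f$ follows $e$, then $z_f>0$. The graph is strongly connected, which proves the first claim.

Suppose $\mathbf z\in K(\theta)$ is strictly positive. Multiply the four inequalities around cycle $t$ and cancel the $z_e$. This gives $\gamma_t\eta_t\le\alpha_t\beta_t$, so $\theta\in Z$.

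Conversely, let $\theta\in Z$. On cycle $t$, with arcs $e_1,\dots,e_4$, set
$$
z_{e_1}=\frac1{\rho_{e_1}},\qquad z_{e_{j+1}}=\frac{g_{e_j}z_{e_j}}{\rho_{e_{j+1}}}\quad(j=1,2,3).
$$
The constraints at $t_1,t_2,t_3$ hold with equality. At $o$ we have $g_{e_4}z_{e_4}=\gamma_t\eta_t/(\alpha_t\beta_t)\le1$, while $\rho_fz_f=1$ for every arc $f$ leaving $o$. Hence $\mathbf z\in K(\theta)$. ∎

*Proof of Proposition 1.* Every solution of (4)–(5) has $\mathbf z\in K(\theta)$. Conversely, every $\mathbf z\in K(\theta)$ with $\mathbf z\le\mathbf 1$ extends to a solution by setting $p_e=\rho_ez_e$ and $q_e=g_ez_e$. If $\mathbf z=\mathbf 0$, then (4) gives $\mathbf p=\mathbf 0$ and $\mathbf q\ge\mathbf 0$, and (5) gives $\mathbf q=\mathbf 0$.

By Lemma 2, a nonzero binary vector in $K(\theta)$ would be $\mathbf 1$. But $\mathbf 1$ violates the constraint $2z_{e^*}\le z_f$, where $f$ follows $e^*$. So the origin is the only mixed-binary solution. Together with Lemma 1, this shows that we have a square family.

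The node is therefore ideal exactly when its relaxation is the origin alone. Since $K(\theta)$ is a cone, this means $K(\theta)=\{\mathbf 0\}$. By Lemma 2, this is equivalent to $\theta\notin Z$. There are $4(r+1)$ arcs with two squares each, and the remaining claims are clear from the windows. ∎

### 3.3 Proof of Theorem 1

An equation $\alpha\beta=\gamma\eta$ is encoded by two inequalities of Proposition 1. Missing factors are taken to be the constant 1.

**(a)** A point of $Q(\theta)$ with slack vector $\boldsymbol\tau\ge\mathbf 0$ is extreme exactly when its tight rows have full column rank. Equivalently, some matrix $U$ satisfies $UA(\theta)=I$ and $U_{ij}\tau_j=0$ for all $i,j$. Add the conditions $\theta\in\Theta$ and $\sum_iy_i(1-y_i)>0$. The result is a polynomial-size system that is solvable exactly when the family has a non-ideal member. So PI lies in $\forall\mathbb R$.

For hardness we use [1, Definition 5 and Theorem 7]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms
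$$
\theta_i=1,\qquad\theta_i+\theta_j=\theta_k,\qquad\theta_i\theta_j=1
$$
has a solution in $[\frac12,2]^d$. Each side of each equation is a product of at most two affine functions that are positive on this box. Proposition 1 gives a square family that is ideal throughout the box exactly when the system has no solution.

**(b)** Apply Proposition 1 to $\theta\cdot\theta=2\cdot1$ on $[1,2]$. Here $r=2$.

**(c)** Let $\theta_0$ denote the constant $\frac12$. Apply Proposition 1 on $[0,\frac12]^k$ to the equations
$$
(1+\theta_{t-1})(1-\theta_{t-1})=1-\theta_t,\qquad t=1,\dots,k .
$$
They say $\theta_t=\theta_{t-1}^2$, so their only solution is $\theta_t=2^{-2^t}$. This uses $8(2k+1)$ squares, and all labels lie in $[\frac12,2]$.

Add one more fixed square $T^*$. Its $x$-coordinate is the first unused positive multiple of $\Lambda+3$. Its $y$-coordinate is $\xi_v+1+\theta_k$, where $v$ is the head of $e^*$. For the pair $\{S_{e^*},T^*\}$ retain only $S_{e^*}\prec_yT^*$. For every other object $i$ retain only $i\prec_xT^*$, which holds throughout the windows.

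The only effect is to add $q_{e^*}\le\theta_k$ to (4)–(5). The origin remains feasible, so this is again a square family. At the solution above we have $\theta_k>0$, and a small positive vector of $K(\theta)$ still extends to a feasible point. Hence this solution remains the unique non-ideal parameter vector, and $\Phi^*>0$.

Every feasible point has $2z_{e^*}\le q_{e^*}\le\theta_k$. Also $z_e\le4z_f$ whenever $f$ follows $e$, and $e^*$ is reached from any arc in at most four such steps. Therefore $z_e\le128\,\theta_k$ for every $e$. Each of the $(N-1)/2$ arcs has two free indicators, which together contribute at most $4z_e$ to the penalty. Thus $\Phi^*\le256N\cdot2^{-2^k}$.

**(d)** Let $E$ be a recursively enumerable, undecidable set of positive integers. By the Davis–Putnam–Robinson–Matiyasevich theorem [5], there is an integer polynomial $F$ such that $a\in E$ if and only if $F(a,\cdot)$ has a zero in positive integers.

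Move the negative terms to the other side and add 1 to both sides. Then introduce a variable for each constant and for each intermediate sum and product. This gives an equivalent system over the positive integers with equations of the forms
$$
\theta_i=\text{a positive integer},\qquad \theta_i=\theta_j,\qquad\theta_i+\theta_j=\theta_k,\qquad\theta_i\theta_j=\theta_k .
$$
The number of equations does not depend on $a$. Proposition 1 on $[1,\infty)^d$ gives a square family with a fixed number of objects. It is non-ideal at some integer point exactly when $a\in E$. ∎

## 4 When the Parametric Problem Is Linear

A *big-M family* has the form
$$
Q(\theta)=\{(\mathbf x,\mathbf y):\ \mathbf y\in Y,\ \ A\mathbf x\ge\mathbf b(\theta,\mathbf y)\}.
$$
Here the matrix $A$ and the inequalities defining the *logic polytope* $Y\subseteq[0,1]^n$ do not depend on $\theta$. The map $\mathbf b$ is affine in $\theta$ for fixed $\mathbf y$, and affine in $\mathbf y$ for fixed $\theta$.

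Call the elements of $V=Y\cap\{0,1\}^n$ *codes*, and write $Q(\theta,\mathbf y)=\{\mathbf x:A\mathbf x\ge\mathbf b(\theta,\mathbf y)\}$ for the *slice* at $\mathbf y$. The family is *full* if $Y=\operatorname{conv}V\ne\emptyset$ and $Q(\theta,\mathbf v)\neq\emptyset$ for all $\theta\in\Theta$ and $\mathbf v\in V$.

The families of Section 3 are big-M families with $Y=\operatorname{conv}V$. They fail to be full only because some codes are infeasible. We now show that this failure is essential.

### 4.1 Test Points That Do Not Depend on the Data

**Theorem 3.** *For a full big-M family, the set of non-ideal parameters is a finite union of sets defined by strict and weak rational linear inequalities. If this set is nonempty, it contains a rational point of polynomial encoding length, and $\Phi^*\ge2^{-\mathrm{poly}(L)}$, where $L$ is the encoding length of the family. Under the promise that the input is a full big-M family, PI is coNP-complete.*

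The difficulty is that fractional extreme points move nonlinearly with $\theta$. We avoid it by testing a fixed finite set of values of $\mathbf y$.

In a full family, every slice over $Y$ is a nonempty polytope, because feasible points of the integer slices can be averaged. For $\mathbf a\in\mathbb R^m$ and $\mathbf y\in Y$ define
$$
\begin{aligned}
f_{\mathbf a}(\theta,\mathbf y)&=\min\{\mathbf a^\top\mathbf x:\ \mathbf x\in Q(\theta,\mathbf y)\},\\
\hat f_{\mathbf a}(\theta,\mathbf y)&=\min\Big\{\sum_{\mathbf v\in V}\lambda_{\mathbf v}f_{\mathbf a}(\theta,\mathbf v):\ \boldsymbol\lambda\ge\mathbf 0,\ \sum_{\mathbf v}\lambda_{\mathbf v}=1,\ \sum_{\mathbf v}\lambda_{\mathbf v}\mathbf v=\mathbf y\Big\}.
\end{aligned}
$$
The second value is the minimum of $\mathbf a^\top\mathbf x$ over the slice at $\mathbf y$ of the mixed-binary hull. We use three facts.

- **(F1)** We have $f_{\mathbf a}\le\hat f_{\mathbf a}$, and $Q(\theta)$ is ideal exactly when equality holds for all $\mathbf a$ and $\mathbf y$. This is because a polytope is determined by its minima in all directions.
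- **(F2)** The function $f_{\mathbf a}$ is convex in $\mathbf y$ for fixed $\theta$, and convex in $\theta$ for fixed $\mathbf y$. This is because the minimum of a linear program is convex in its right-hand side.
- **(F3)** A nonnegative concave function on a convex set vanishes identically if it vanishes at a relative interior point. Indeed, that point is a proper convex combination of any given point of the set and another one.

A *basis* is a set $I$ of $m$ linearly independent rows of $A$. Put
$$
\mathbf x_I(\theta,\mathbf y)=A_I^{-1}\mathbf b_I(\theta,\mathbf y),\qquad
V_I(\theta)=\{\mathbf v\in V:\ \mathbf x_I(\theta,\mathbf v)\in Q(\theta,\mathbf v)\}.
$$
Let $\mathcal T$ be the set of averages of at most $n+1$ distinct codes. Note that $V\subseteq\mathcal T$.

**Lemma 3.** *In a full big-M family, $Q(\theta)$ is ideal if and only if, for every basis $I$ and every $\mathbf y\in\mathcal T$,*
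$$
\mathbf x_I(\theta,\mathbf y)\in Q(\theta,\mathbf y)\quad\Longrightarrow\quad \mathbf y\in\operatorname{conv}V_I(\theta). \tag{6}
$$

*Proof.* Fix $\theta$ and omit it from the notation. Suppose that $Q$ is ideal. The points of $Q$ at which the rows in $I$ are tight form a face. Every vertex of this face has the form $(\mathbf x_I(\mathbf v),\mathbf v)$ with $\mathbf v\in V_I$. This gives (6).

Now assume (6) and fix $\mathbf a$. For $\mathbf y\in\mathcal T$, choose a vertex $\mathbf x_I(\mathbf y)$ of the slice that attains $f_{\mathbf a}(\mathbf y)$. By (6), $\mathbf y$ is a convex combination $\sum\lambda_{\mathbf v}\mathbf v$ of codes in $V_I$. Since $\mathbf x_I$ is affine,
$$
f_{\mathbf a}(\mathbf y)=\sum\lambda_{\mathbf v}\,\mathbf a^\top\mathbf x_I(\mathbf v)\ \ge\ \sum\lambda_{\mathbf v}f_{\mathbf a}(\mathbf v)\ \ge\ \hat f_{\mathbf a}(\mathbf y).
$$
So $f_{\mathbf a}=\hat f_{\mathbf a}$ on $\mathcal T$.

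For an arbitrary $\mathbf y\in Y$, take a basic optimal solution of the program defining $\hat f_{\mathbf a}(\mathbf y)$. Its support $C$ has at most $n+1$ codes. By duality, there is an affine function $\ell$ with $\ell\le f_{\mathbf a}$ on $V$ and $\ell=f_{\mathbf a}$ on $C$. It follows that $\hat f_{\mathbf a}=\ell$ on $\operatorname{conv}C$.

By (F1) and (F2), the function $\ell-f_{\mathbf a}$ is nonnegative and concave on $\operatorname{conv}C$. It vanishes at the average of $C$, which lies in $\mathcal T$ and in the relative interior of $\operatorname{conv}C$. By (F3) it vanishes at $\mathbf y$. Hence $Q$ is ideal by (F1). ∎

*Proof of Theorem 3.* By Lemma 3, idealness at $\theta$ depends only on the signs of the finitely many functions
$$
\theta\ \mapsto\ A_j\mathbf x_I(\theta,\mathbf y)-b_j(\theta,\mathbf y),\qquad I\text{ a basis},\quad j\text{ a row},\quad\mathbf y\in\mathcal T .
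$$
These functions are affine. Each has polynomial encoding length, since the entries of $\mathbf y$ have denominator at most $n+1$. The non-ideal set is thus a union of sign cells intersected with $\Theta$.

Take a nonempty such cell. Replace each of its strict inequalities $h(\theta)>0$ by $h(\theta)\ge\varepsilon$, and maximize $\varepsilon$ subject to $\varepsilon\le1$. The optimum is positive. By [12, Theorem 10.2], a rational polyhedron is generated by points and rays whose size is polynomial in the dimension and in the largest size of a single inequality, however many inequalities there are. So some optimal solution has polynomial size.

At this $\theta$, a fractional extreme point of $Q(\theta)$ also has polynomial size. This gives the bound on $\Phi^*$. It also gives a certificate of non-idealness that can be checked in polynomial time.

For hardness, take a Subset Sum instance with positive integers $a_1,\dots,a_m$ and an integer target $0<b<\sum_i a_i$. Consider
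$$
\{(\mathbf x,y)\in[0,1]^m\times[0,1]:\ \mathbf a^\top\mathbf x=b-\tfrac12+y\},
$$
with only $y$ binary. This is a full family without parameters. An extreme point with $0<y<1$ needs $m$ tight bounds on $\mathbf x$, so $\mathbf x$ is binary. Then $y=\frac12$ and $\mathbf a^\top\mathbf x=b$. Conversely, every solution of the Subset Sum instance gives such an extreme point. ∎

### 4.2 One Instance Can Suffice

A full family has *affine slices* if, for each code $\mathbf v$, there are finitely many affine maps $\mathbf x_{\mathbf v,j}$ such that $Q(\theta,\mathbf v)=\operatorname{conv}\{\mathbf x_{\mathbf v,j}(\theta)\}_j$ for every $\theta\in\Theta$.

**Theorem 4.** *If a full big-M family with affine slices is ideal at one point of the relative interior of $\Theta$, then it is ideal on all of $\Theta$.*

*Proof.* Fix $\mathbf a$ and $\mathbf y\in Y$. Each function $f_{\mathbf a}(\cdot,\mathbf v)=\min_j\mathbf a^\top\mathbf x_{\mathbf v,j}(\cdot)$ is concave. The set of weights $\boldsymbol\lambda$ in the definition of $\hat f_{\mathbf a}$ does not depend on $\theta$. Hence $\hat f_{\mathbf a}(\cdot,\mathbf y)$ is a minimum of concave functions, and so it is concave.

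By (F1) and (F2), the difference $\hat f_{\mathbf a}(\cdot,\mathbf y)-f_{\mathbf a}(\cdot,\mathbf y)$ is nonnegative and concave on $\Theta$. It vanishes at the given point, so by (F3) it vanishes everywhere. Now apply (F1). ∎

For two objects, let $\Theta_0$ be the polyhedron of all data $(\mathrm{LB},\mathrm{UB},P)$ with
$$
\mathrm{LB}_{ls}\ \le\ \mathrm{LB}_{ks}+P_{kls}\ \le\ \mathrm{UB}_{ls}\ \le\ \mathrm{UB}_{ks}+P_{kls}\qquad\forall\,(k,l,s)\in\mathcal F_{12}. \tag{7}
$$
The outer inequalities hold automatically under (1), and also for larger margins. The middle one is the hypothesis of the idealness theorems in [6], with equality now allowed.

**Corollary 1.** *Each of SU, RU and SB-M is pairwise-ideal on all of $\Theta_0$ if and only if it is ideal for two $2\times2$ squares without clearances in a $10\times10$ region.*

*Proof.* This instance has $\mathrm{LB}=1$, $\mathrm{UB}=9$ and $P=2$, so it satisfies (7) strictly. By (2), it suffices to check the hypotheses of Theorem 4 for SU and RU. The logic polytope of SU is a simplex. That of RU has a consecutive-ones matrix, so it is integral as well.

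Each integer slice is a product of two polygons, one for each direction. Omit $s$ and use coordinates $(c_k,c_l)$. If $\delta_{kl}=1$, then (7) shows that the polygon is the convex hull of
$$
(\mathrm{LB}_k,\ \mathrm{LB}_k+P_{kl}),\qquad(\mathrm{LB}_k,\ \mathrm{UB}_l),\qquad(\mathrm{UB}_l-P_{kl},\ \mathrm{UB}_l).
$$
If $\delta_{kl}=\delta_{lk}=0$, the polygon for SU is the product of the two windows. For RU it is this product intersected with $-P_{lk}\le c_l-c_k\le P_{kl}$. This is the possibly degenerate hexagon with consecutive vertices
$$
\begin{gathered}
(\mathrm{LB}_k,\mathrm{LB}_l),\quad(\mathrm{LB}_k,\mathrm{LB}_k+P_{kl}),\quad(\mathrm{UB}_l-P_{kl},\mathrm{UB}_l),\\
(\mathrm{UB}_k,\mathrm{UB}_l),\quad(\mathrm{UB}_k,\mathrm{UB}_k-P_{lk}),\quad(\mathrm{LB}_l+P_{lk},\mathrm{LB}_l).
\end{gathered}
$$
The six inequalities (7) for this direction say that its six edge lengths are nonnegative. So all integer slices are nonempty and affine. ∎

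The computations in [6] assume a gap $P_{kls}\le\mathrm{UB}_{ls}-\mathrm{LB}_{ks}-\epsilon$, with $\epsilon$ one tenth of the region size. Corollary 1 shows that neither this gap nor a nonconvex solver is needed. It is enough to check one rational polytope, which can be done in exact arithmetic.

### 4.3 Necessity of the Hypotheses

Theorem 1(b) shows that feasibility of all codes cannot be dropped from Theorem 3 or Theorem 4. Its only nonempty integer slice is a single point that is affine in $\theta$.

The matrix $A$ must also be constant. With $K(\theta)$ from Section 3, consider
$$
\{(\mathbf x,y):\ \mathbf x\in K(\theta),\quad \mathbf 1^\top\mathbf x\le y,\quad\mathbf 1^\top\mathbf x\le1-y,\quad 0\le y\le 1\}.
$$
This family has one binary variable, and both integer slices equal $\{\mathbf 0\}$. It is ideal exactly when $K(\theta)=\{\mathbf 0\}$. By Lemma 2 and the reduction in Theorem 1(a), PI is $\forall\mathbb R$-hard for these families too.

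Finally, Theorem 4 needs affine slices. The family
$$\{(\mathbf x,y)\in[0,1]^2\times[0,1]:\ x_1+x_2=\theta+y/2\},\qquad\theta\in[0,\tfrac32],$$
is full. It is ideal at the interior point $\theta=\frac14$. At $\theta=\frac34$ it has the fractional extreme point $(1,0,\frac12)$.

## 5 Conclusions

The nonlinearity of the parametric Ideal O'Matic belongs to the problem it solves. At branch-and-bound nodes of SU and SB-M with windows, idealness can express arbitrary systems of quadratic equations, although every pair of objects is described ideally. For full big-M families the nonlinearity disappears, and for the three pairwise-ideal formulations of [6] one instance represents all data satisfying (7). In addition, SB-M has as few data-dependent columns as pairwise idealness allows.

Theorem 1 relies on individual windows and fixed indicators. We do not know whether a comparable result holds when all data must come from clearances as in (1). We have also not extended the construction to RU.
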